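# Exceptional Data for the Perturbation Property of Best Approximation in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider continuously differentiable constraint systems that satisfy the Robinson constraint qualification at every feasible point, and estimate the set of data for which the perturbation property of best approximation fails. Suppose the feasible set is a compact nonconvex subset of $\mathbb R^n$, with diameter $D$ and Hausdorff distance $\delta$ from its convex hull. We prove that the exceptional set has aperture at infinity at least $\delta/(2(n+1)D)$. For $n\ge4$, an example with one inequality constraint shows that this bound is best possible up to an absolute constant. In infinite-dimensional Hilbert spaces there is no such bound: the perturbation property can hold for an open dense set of data although no boundary point of the feasible set is normal in the sense of He and Ng.

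**Key Words.** Best approximation, perturbation property, normal point, Robinson constraint qualification, exceptional set.

## 1. Introduction

Let $C$ and $K$ be closed convex subsets of a real Hilbert space $X$ and a Banach space $Y$, and let $G:X\to Y$ be continuously differentiable. We are concerned with best approximation of a datum $x\in X$ from the set

$$S:=C\cap G^{-1}(K). \tag{1.1}$$

The perturbation property is the equivalence

$$y\in \mathrm P_S(x)\iff y=\mathrm P_C(x-G'(y)^*\lambda)\ \text{ for some }\lambda\in\mathcal N_K(G(y)), \tag{1.2}$$

where $y\in S$, $\mathrm P$ is the metric projection and $\mathcal N$ is the normal cone. It reduces the approximation problem to an equation involving only the projection onto $C$.

For linear constraints, Deutsch, Li and Ward [1, 2] characterized this property by the strong conical hull intersection property. Nonlinear systems were treated in [3, 4], and convex sets with nonconvex representations in [5, 6]. For the general system (1.1), He and Ng [7] introduced normal points. Their Theorems 3.2 and 3.3 show that, under the Robinson constraint qualification (RCQ), a point $y$ satisfies (1.2) for every $x\in X$ if and only if it is normal.

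These results fix $y$ and let $x$ vary over the whole space. In an approximation problem, however, $x$ is given and $y$ is unknown, so one needs (1.2) for the given $x$ and every $y\in S$. Call $x$ *exceptional* if this fails, and let $E$ be the set of exceptional data. If (RCQ) holds throughout $S$, the theorems of He and Ng say that $E$ is empty exactly when every point is normal. We ask how far normality can be relaxed if a small exceptional set is allowed.

The answer depends on the dimension. Assume (RCQ) throughout $S$. In $\mathbb R^n$, a single point that is not normal forces $E$ to have interior (Corollary 3.1). To measure $E$, define its *aperture* by

$$\alpha(E):=\sup\{\rho>0:\text{ for some unit vector }e,\ B(Te,T\rho)\subseteq E\text{ for all large }T\}, \tag{1.3}$$

where $B(x,\rho)$ is the closed ball and $\sup\emptyset=0$. For compact nonconvex $S\subseteq\mathbb R^n$, let $D$ be its diameter and $\delta$ its Hausdorff distance from its convex hull. We prove that

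$$\alpha(E)\ge\frac{\delta}{2(n+1)D}$$

(Theorem 3.1). Our main construction shows that, for $n\ge4$, the dependence on both $n$ and $\delta/D$ is optimal (Theorem 4.1).

In an arbitrary Hilbert space, $E$ can be nowhere dense only if the weak closure of $S$ is convex (Corollary 3.1). In infinite dimensions, $S$ itself need not be convex. There are examples with $E$ nowhere dense in which no boundary point is normal, and any closed subset of a separable Hilbert space occurs as a linear section of such an example (Theorem 5.1).

The qualitative link between convexity and critical points of height functions goes back to Chern and Lashof [8] and Kuiper [9]. Balitskiy, Coskunuzer and Mémoli [10] use $\delta$ to bound persistent homology from above. Our lower bound combines a fixed point argument of the kind used by Klee [11] with a continuous selection of near-best approximations; for the relation between such selections and connectedness, see Tsar'kov [12]. We know of no earlier estimate for the aperture of $E$, and of no earlier examples with the properties in Theorems 4.1 and 5.1.

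Section 2 collects consequences of (RCQ). The lower bounds are proved in Section 3. Sections 4 and 5 contain the finite-dimensional and infinite-dimensional examples.

## 2. Notations, preliminaries and consequences of (RCQ)

For a set $W$, we write $d_W$ for its distance function, $\operatorname{co}W$ for its convex hull and $W^\ominus$ for its negative polar. The contingent cone at $w\in W$ is $\mathcal T_W(w)$, and the radial cone is $\mathcal R_W(w):=\bigcup_{t>0}t^{-1}(W-w)$.

**Definition 2.1.** The system (1.1) is *regular* if $S\ne\emptyset$, $G$ is continuously differentiable, and

$$G'(y)\mathcal R_C(y)-\mathcal R_K(G(y))=Y\quad\text{for each }y\in S. \tag{RCQ}$$

Throughout Sections 2 and 3 the system is regular. For $y\in S$ put

$$M(y):=\mathcal N_C(y)+G'(y)^*\mathcal N_K(G(y)).$$

The following facts are known; see [13], [14, Theorem 2.87] and [7, Proposition 2.3].

**Proposition 2.1.** Let $y\in S$.

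(a) There is $\kappa>0$ such that $d_S(w)\le\kappa\,[d_C(w)+d_K(G(w))]$ for all $w$ near $y$.

(b) $\mathcal T_S(y)=\{h\in\mathcal T_C(y):G'(y)h\in\mathcal T_K(G(y))\}$ and $M(y)=\mathcal T_S(y)^\ominus$.

For a regular system, the definition of a normal point in [7] reduces to the inclusion $S\subseteq y+\mathcal T_S(y)$. The right-hand side of (1.2) says that $x-y\in M(y)$, and by (b) every best approximation satisfies it. Hence

$$E=\{x:\text{ there is }y\in S\text{ with }x-y\in M(y)\text{ and }\|x-y\|>d_S(x)\}. \tag{2.1}$$

**Proposition 2.2.** Let $y\in S$ and $\varepsilon>0$.

(a) There is a ball $W$ about $y$ such that $d_S(w)\le\varepsilon\operatorname{diam}A$ whenever $A\subseteq S\cap W$ is finite and $w\in\operatorname{co}A$.

(b) For each $h\in\mathcal T_S(y)$ there are a ball $W$ about $y$ and $t_0>0$ such that $d_S(y'+th)\le\varepsilon t$ for all $y'\in S\cap W$ and $0<t<t_0$.

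*Proof.* (a) Write $w=\sum\theta_ia_i$ as a convex combination of points of $A$. Then $w\in C$ and $\sum\theta_iG(a_i)\in K$, so

$$d_K(G(w))\le\Big\|\sum\theta_i\big[G(a_i)-G(w)-G'(y)(a_i-w)\big]\Big\|\le\sup_{W}\|G'(\cdot)-G'(y)\|\operatorname{diam}A.$$

Take $W$ small and apply Proposition 2.1(a).

(b) Given $\eta>0$, choose $a\in C$ and $\tau>0$ with $\|h-\tau(a-y)\|<\eta$. For $y'\in C$ and $0<t\le1/\tau$, the point $y'+t\tau(a-y')$ lies in $C$. Thus

$$d_C(y'+th)\le t(\eta+\tau\|y'-y\|).$$

It follows that $d_C(y'+th)=o(t)$ as $y'\to y$ in $S$ and $t\downarrow0$. In the same way, $d_K(G(y')+tG'(y)h)=o(t)$. Since $G(y'+th)=G(y')+tG'(y)h+o(t)$, Proposition 2.1(a) gives the assertion. □

The next proof uses the iteration that Michael [15] introduced for paraconvex sets.

**Proposition 2.3.** There are an open set $U\supseteq S$ and a continuous map $r:U\to S$ such that $\|r(w)-w\|\le4d_S(w)$ for all $w\in U$.

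*Proof.* The open sets $\{w:\|a-w\|<2d_S(w)\}$, $a\in S$, cover $X\setminus S$. Take a locally finite partition of unity $(\psi_a)$ on $X\setminus S$ subordinate to them. Put $r_1(w):=\sum\psi_a(w)a$ off $S$ and $r_1(w):=w$ on $S$. Then $\|r_1(w)-w\|\le2d_S(w)$, so $r_1$ is continuous on $X$.

Let $y\in S$, and let $B(y,\varrho)$ be given by Proposition 2.2(a) with $\varepsilon=1/8$. If $\|w-y\|\le\varrho/3$, the points $a$ occurring in $r_1(w)$ lie in $B(y,\varrho)$ and form a set of diameter at most $4d_S(w)$. Hence $d_S(r_1(w))\le d_S(w)/2$.

If $\|w-y\|<\varrho/15$, induction shows that the iterates $w_j:=r_1^j(w)$ satisfy

$$d_S(w_j)\le2^{-j}d_S(w),\qquad\|w_j-w\|\le4d_S(w),\qquad\|w_j-y\|<\varrho/3.$$

They therefore converge uniformly on this open ball. Let $U$ be the union of these balls and put $r:=\lim r_1^j$. □

## 3. Lower bounds for the exceptional set

Let $\mathbb D^k$ be the closed unit ball of $\mathbb R^k$. For $k=0$ it is a point with empty boundary.

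**Definition 3.1.** A continuous function $\varphi:S\to\mathbb R$ is *compressible* if the following holds for every $c>\inf\varphi$ and every $k\ge0$. Each continuous $\sigma:\mathbb D^k\to S$ with $\varphi\circ\sigma<c$ on $\partial\mathbb D^k$ is homotopic in $S$, relative to $\partial\mathbb D^k$, to a map into $\{\varphi<c\}$.

Compressibility is preserved by composition with a continuous strictly increasing function. It is also preserved by uniform limits $\varphi_j\to\varphi$. Indeed, given $c$ and $\sigma$, choose $c'<c$ exceeding both $\inf\varphi$ and the boundary values of $\varphi\circ\sigma$, and apply the definition to $\varphi_j$ at level $c'$ for large $j$.

The following proof adapts the derivation of minimax theorems from Ekeland's principle (cf. [16]).

**Proposition 3.1.** Suppose that $x\notin\overline E$, or that $\dim X<\infty$ and $x\notin E$. Then $\|x-\cdot\|$ is compressible on $S$.

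*Proof.* It suffices to treat $f:=\frac12\|x-\cdot\|^2$. Fix $c$ and $\sigma$ as in Definition 3.1, and let $\mathcal H$ be the relative homotopy class of $\sigma$, with the uniform metric. This space is complete: if $\sigma_j\in\mathcal H$ and $\sigma_j\to\sigma'$ uniformly, then $r((1-t)\sigma_j+t\sigma')$ is a relative homotopy for large $j$.

Put $\Phi(\gamma):=\max f\circ\gamma$ and $b:=\inf_{\mathcal H}\Phi$. We must show that $b<c$. Suppose that $b\ge c$, and let $0<\eta<1$. Ekeland's principle gives $\gamma\in\mathcal H$ with $\Phi(\gamma)\le b+1$ and

$$\Phi(\gamma')\ge\Phi(\gamma)-\eta\|\gamma'-\gamma\|_\infty\quad\text{for each }\gamma'\in\mathcal H. \tag{3.1}$$

The set $Q$ of maximizers of $f\circ\gamma$ is compact and misses $\partial\mathbb D^k$. We claim that

$$d_{M(\gamma(q))}(x-\gamma(q))\le2\eta\quad\text{for some }q\in Q. \tag{3.2}$$

Suppose not. Since $M(\gamma(q))$ is the polar of the closed convex cone $\mathcal T_S(\gamma(q))$, each $q\in Q$ admits a unit vector $h\in\mathcal T_S(\gamma(q))$ with $\langle x-\gamma(q),h\rangle>2\eta$. Put $L:=1+\|\gamma-x\|_\infty$ and choose $\varepsilon>0$ with $24\varepsilon(L+\eta)<\eta$.

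By Proposition 2.2(b), $Q$ is covered by finitely many open sets $O_i$ missing $\partial\mathbb D^k$, with unit vectors $h_i$ and a common $t_0>0$, such that

$$\langle x-\gamma(q),h_i\rangle>2\eta,\qquad d_S(\gamma(q)+th_i)\le\varepsilon t\qquad(q\in O_i,\ 0<t<t_0).$$

Take continuous $\psi_i\ge0$ supported in $O_i$, with $\sum\psi_i\le1$ everywhere and $\sum\psi_i=1$ on an open set $O\supseteq Q$. Put $h:=\sum\psi_ih_i$.

The point $\gamma(q)+th(q)$ is within $2\varepsilon t$ of the convex hull of a finite subset of $S\cap B(\gamma(q),2t)$. By Proposition 2.2(a) and the compactness of $\gamma(\mathbb D^k)$, its distance from $S$ is at most $6\varepsilon t$ for small $t$, uniformly in $q$. Hence, for small $t$,

$$\gamma_t:=r(\gamma+th)\in\mathcal H,\qquad\|\gamma_t-\gamma-th\|_\infty\le24\varepsilon t.$$

On $O$ we obtain

$$f\circ\gamma_t\le\Phi(\gamma)-2\eta t+t^2/2+24\varepsilon Lt.$$

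For small $t$ this also holds off $O$, where $f\circ\gamma$ is bounded away from its maximum. Since $\|\gamma_t-\gamma\|_\infty\le(1+24\varepsilon)t$, this contradicts (3.1). Thus (3.2) holds.

Letting $\eta\to0$, we find $y_j\in S$ and $\xi_j\in M(y_j)$ such that

$$c\le f(y_j)\le b+1,\qquad x_j:=y_j+\xi_j\to x.$$

Since $c>\inf_Sf$, we have $\|x_j-y_j\|>d_S(x_j)$ for large $j$. So $x\in\overline E$, a contradiction in the first case.

If $\dim X<\infty$, we may assume $y_j\to y$. Let $h\in\mathcal T_S(y)$ and $\varepsilon>0$. For large $j$ and small $t$, Proposition 2.2(b) gives $a_t\in S$ with $\|a_t-y_j-th\|\le2\varepsilon t$. A cluster point of $(a_t-y_j)/t$ as $t\downarrow0$ belongs to $\mathcal T_S(y_j)$, so $\langle\xi_j,h\rangle\le2\varepsilon\|\xi_j\|$. Passing to the limit gives $\langle x-y,h\rangle\le0$. Thus $x-y\in M(y)$ and $f(y)\ge c$. This means $x\in E$, a contradiction in the second case. □

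The dimension enters through the next result, in which each skeleton of a triangulation costs a fixed amount.

**Proposition 3.2.** Let $\varphi_x:S\to\mathbb R$, $x\in X$, be continuous functions with $|\varphi_x-\varphi_{x'}|\le L\|x-x'\|$, where $L>0$. Let $\mathbf B$ be a closed ball in an $n$-dimensional subspace. Suppose that, for each $x\in\mathbf B$, we have $\inf\varphi_x\le c$ and $\varphi_{x'}$ is compressible for some $x'\in B(x,\rho)$. Then for each $\rho'>\rho$ there is a continuous $\sigma:\mathbf B\to S$ such that

$$\varphi_x(\sigma(x))\le c+2(n+1)L\rho'\quad\text{for each }x\in\mathbf B.$$

*Proof.* Take a finite topological triangulation of $\mathbf B$ with simplices of diameter less than $\rho'-\rho$. For each simplex $\Delta$, choose $x_\Delta$ such that $\varphi_{x_\Delta}$ is compressible and $\|x_\Delta-x\|<\rho'$ for all $x\in\Delta$. Put

$$U_\Delta:=\{y\in S:\varphi_{x_\Delta}(y)<c+(2\dim\Delta+1)L\rho'\}.$$

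These sets are nonempty. If $\Delta'$ is a proper face of $\Delta$, then $\|x_\Delta-x_{\Delta'}\|<2\rho'$, and so $U_{\Delta'}\subseteq U_\Delta$.

Start with a constant map $\sigma:\mathbf B\to S$. Suppose inductively that $\sigma(\Delta)\subseteq U_\Delta$ whenever $\dim\Delta<k$. For each $k$-simplex $\Delta$ we have $\sigma(\partial\Delta)\subseteq U_\Delta$, so $\sigma|_\Delta$ can be deformed into $U_\Delta$ relative to $\partial\Delta$. These deformations form a homotopy on the $k$-skeleton. It extends to $\mathbf B$ by the homotopy extension property of subcomplexes [17, Proposition 0.16].

After the steps $k=0,\dots,n$, we have $\sigma(\Delta)\subseteq U_\Delta$ for every $\Delta$. The conclusion follows because $\varphi_x\le\varphi_{x_\Delta}+L\rho'$ for $x\in\Delta$. □

**Theorem 3.1.** Let (1.1) be a regular system in $\mathbb R^n$ with $S$ compact and nonconvex. Put $D:=\operatorname{diam}S$ and $\delta:=\max_{z\in\operatorname{co}S}d_S(z)$. Then

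$$\alpha(E)\ge\frac{\delta}{2(n+1)D}.$$

*Proof.* The aperture is invariant under translations. We may therefore assume that $0\in\operatorname{co}S$ and $\delta\le\|y\|\le D$ on $S$. Put $\varphi_e(y):=-\langle e,y\rangle$. Then $\inf_S\varphi_e\le0$ and $|\varphi_e-\varphi_{e'}|\le D\|e-e'\|$.

Let $\rho'>\rho>\alpha(E)$; if there are no such numbers, there is nothing to prove. For each $e\in B(0,1)$ there are $T_j\to\infty$ and $x_j\notin E$ with $\|x_j/T_j-e\|\le\rho$. For $e\neq0$ this follows by applying (1.3) to $e/\|e\|$ and rescaling. For $e=0$ take $x_j$ constant.

Pass to a subsequence with $x_j/T_j\to e'\in B(e,\rho)$. By Proposition 3.1, the functions

$$y\mapsto\frac{\|x_j-y\|^2-\|x_j\|^2}{2T_j}$$

are compressible. They converge uniformly on $S$ to $\varphi_{e'}$, which is therefore compressible.

Proposition 3.2 gives a continuous $\sigma:B(0,1)\to S$ with $-\langle e,\sigma(e)\rangle\le2(n+1)D\rho'$. By Brouwer's theorem, $e=-\sigma(e)/\|\sigma(e)\|$ for some $e$. At that point,

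$$\delta\le\|\sigma(e)\|=-\langle e,\sigma(e)\rangle\le2(n+1)D\rho'.$$

Let $\rho'\downarrow\alpha(E)$. □

The same method applies to unbounded sets and to finite-dimensional projections.

**Theorem 3.2.** Let (1.1) be a regular system in a Hilbert space. Let $z\in\operatorname{co}S$, and let $V$ be an $n$-dimensional subspace with

$$\delta_V:=\inf_{y\in S}\|\mathrm P_V(y-z)\|>0.$$

If $0<\rho<\delta_V/(2(n+1))$, then $\overline E$ contains a ball of radius $\rho$. If $\dim X<\infty$, so does $E$.

*Proof.* Assume $z=0$, and choose $R$ with $0\in\operatorname{co}(S\cap B(0,R))$. For every $x$, some $y\in S\cap B(0,R)$ satisfies $\langle x,y\rangle\ge0$. Hence $d_S(x)\le\sqrt{T^2+R^2}$ on $\mathbf B:=V\cap B(0,T)$.

Suppose the conclusion fails, and fix $\rho<\rho'<\delta_V/(2(n+1))$. Propositions 3.1 and 3.2, with $\varphi_x=\|x-\cdot\|$, give a continuous $\sigma:\mathbf B\to S$ such that

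$$\|x-\sigma(x)\|\le\sqrt{T^2+R^2}+2(n+1)\rho'.$$

The map $x\mapsto-T\,\mathrm P_V\sigma(x)/\|\mathrm P_V\sigma(x)\|$ has a fixed point in $\mathbf B$. There,

$$\|x-\sigma(x)\|\ge\|x-\mathrm P_V\sigma(x)\|\ge T+\delta_V.$$

The two estimates are incompatible for large $T$. □

**Corollary 3.1.** Let (1.1) be regular. If $E$ is nowhere dense, then the weak closure of $S$ is convex. If $\dim X<\infty$, the following statements are equivalent:

(i) $S$ is convex.

(ii) Every point of $S$ is normal.

(iii) $E=\emptyset$.

(iv) $E$ has empty interior.

*Proof.* If the weak closure of $S$ contains $\operatorname{co}S$, it equals $\overline{\operatorname{co}}\,S$ and is convex. Otherwise some $z\in\operatorname{co}S$ has a weak neighborhood missing $S$. Then Theorem 3.2 applies, and $\overline E$ has interior.

In finite dimensions, the same theorem with $V=X$ gives (iv)⇒(i). The implications (i)⇒(ii) and (iii)⇒(iv) are immediate. Finally, if $y$ is normal and $x-y\in M(y)$, then $\langle x-y,a-y\rangle\le0$ for all $a\in S$, so $y\in\mathrm P_S(x)$. Thus (ii)⇒(iii), as in [7]. □

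## 4. Sharpness in finite-dimensional spaces

**Theorem 4.1.** Let $n\ge4$ and $0<\theta\le1/320$. There is a regular system in $\mathbb R^n$, with $C$ compact, $Y=\mathbb R$ and $K=(-\infty,0]$, such that

$$\delta/D\ge\theta\qquad\text{and}\qquad\alpha(E)\le10^8\,\theta/n.$$

We first describe the idea. The quadratic part of the constraint has eigenvalues $a_1,\dots,a_m$ spread through $[0,1]$, and any unwanted stationary point has a parameter $\tau$ close to some $a_k$. A small term $\pm u_k|u_k|$ excludes that point, provided its sign agrees with the sign of the $k$th coordinate of the datum. The $m$ required signs are encoded in $m$ further coordinates of the datum. This costs a displacement of only $O(1/m)$, because a ball of radius $2$ in $\mathbb R^m$ contains $2^m$ points at mutual distance at least $1$.

Fix $m\ge1$ and put

$$\ell:=1000/m,\qquad a_k:=k^2/m^2,\qquad b_k:=2k/m^2\qquad(0\le k\le m).$$

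Thus $a_k-a_{k-1}\le b_k\le2/m$ for $k\ge1$. Let $\zeta:\mathbb R\to[0,1]$ be smooth, with $\zeta=1$ on $(-\infty,1/4]$, $\zeta=0$ on $[1/2,\infty)$, and $|\zeta'|\le5$.

By comparison of volumes, a maximal $1$-separated subset of $B(0,2)\subseteq\mathbb R^m$ has at least $2^m$ points. Select distinct points $c_\epsilon$ of it, indexed by $\epsilon\in\{-1,1\}^m$. Let $\Gamma$ be a maximal $5$-separated subset of $\mathbb R^m$. For $\gamma\in\Gamma$, call $\ell(\gamma+c_\epsilon)$ a *center with label* $\epsilon$. Distinct centers are at least $\ell$ apart, and every point of $\mathbb R^m$ is within $7\ell$ of a center with any prescribed label.

For $1\le k\le m$, define smooth functions on $\mathbb R^m$ by

$$W_k(\xi):=\sum_{\gamma,\epsilon}\epsilon_k\,\zeta(\|\xi/\ell-\gamma-c_\epsilon\|),\qquad
\chi_k(v):=1-\zeta\Big(\frac mk(1-\|v\|)\Big).$$

At most one summand of $W_k$ is nonzero at any point. Hence $|W_k|\le1$ and $\|\nabla W_k\|\le5/\ell$, and $W_k=\epsilon_k$ within distance $\ell/4$ of each center with label $\epsilon$.

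The function $\chi_k$ vanishes near the unit sphere and satisfies $\|\nabla\chi_k\|\le5m/k$. If $\chi_k(v)<1$, then $1-\|v\|<k/(2m)$. Consequently,

$$\chi_k(v)<1\ \Longrightarrow\ \|v\|>\tfrac12\ \text{ and }\ \chi_j(v)=0\text{ for all }j\ge2k. \tag{4.1}$$

For $u,t,v\in\mathbb R^m$ define

$$\begin{aligned}
\omega&:=\tfrac12\big(1+\|v\|^2-\|u\|^2-\|t-v\|^2\big)_+,\\
\beta&:=\tfrac12\sum_{k=1}^m b_k\,\chi_k(v)\,W_k(a_kt)\,u_k|u_k|,\\
f&:=-\tfrac12\sum_{k=1}^m a_ku_k^2-\tfrac12\omega^2+\beta,
\end{aligned}$$

where $s_+:=\max\{s,0\}$. The function $f$ is continuously differentiable on $\mathbb R^{3m}$. Let

$$Z:=\{(u,t,v):\|u\|^2+\|t\|^2\le9,\ \|v\|\le1\}.$$

On $Z$ we have $0\le\omega\le1$, with $\omega=0$ wherever $\|u\|^2+\|t\|^2=9$. We also have $|\beta|\le\|u\|^2$, $|f|\le14$, and

$$\|\nabla_v\beta\|\le\frac{45}m,\qquad
\|\nabla_t\beta\|\le\frac{45}{1000}\max\{a_j:\chi_j(v)>0\}, \tag{4.2}$$

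where the maximum of the empty set is $0$.

**Proposition 4.1.** Let $p,p',q\in\mathbb R^m$ satisfy $\|q\|\le1/m$ and $\|p'\|\ge\ell$. Suppose that, for every $k$, $p_k\ne0$ and $W_k=\operatorname{sign}p_k$ on $B(p',\ell/8)$. Put

$$F(u,t,v):=f(u,t,v)+\langle p,u\rangle+\langle p',v-t\rangle+\langle q,v\rangle.$$

Then exactly one point $z\in Z$ satisfies $\nabla F(z)\in\mathcal N_Z(z)$, and it maximizes $F$ over $Z$.

*Proof.* A maximizer exists and satisfies the inclusion, so it suffices to prove uniqueness. Let $(u,t,v)$ satisfy the inclusion. There are $\mu,\nu\ge0$ with

$$(\nabla_uF,\nabla_tF)=\mu(u,t),\qquad\nabla_vF=\nu v,$$

where $\mu=0$ unless $\|u\|^2+\|t\|^2=9$, and $\nu=0$ unless $\|v\|=1$. Put $\tau:=\omega-\mu$. Since $\mu\omega=0$, we have $\tau_+=\omega\le1$. The equations become

$$(\tau-a_k)u_k+p_k+b_k\chi_k(v)W_k(a_kt)|u_k|=0\qquad(1\le k\le m), \tag{4.3}$$

$$\tau t-\tau_+v-p'+\nabla_t\beta=0, \tag{4.4}$$

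$$p'+q-\tau_+t+\nabla_v\beta=\nu v. \tag{4.5}$$

We first exclude $\tau>0$. In that case choose $k$ with $a_{k-1}<\tau\le a_k$, so that

$$0\le a_k-\tau\le b_k\le2/m.$$

Suppose that $\chi_k(v)<1$. By (4.1) and (4.2), $\|v\|>1/2$ and

$$\|\nabla_t\beta\|\le\frac{45}{1000}\cdot4a_k\le\frac\tau4+\frac1{2m}.$$

Adding (4.4) and (4.5) gives $(\tau+\nu)v=q+\nabla_t\beta+\nabla_v\beta$. Therefore

$$\frac\tau2\le\frac{46}m+\frac\tau4+\frac1{2m},$$

that is, $\tau\le186/m$. Since $\|t-v\|\le4$, equation (4.4) now yields

$$\|p'\|\le4\tau+\frac\tau4+\frac1{2m}\le\frac{791}m<\ell,$$

contrary to assumption.

Thus $\chi_k(v)=1$, which implies $\|v\|<1$ and $\nu=0$. By (4.5), $\|\tau t-p'\|\le46/m$, and hence

$$\|a_kt-p'\|\le52/m<\ell/8.$$

It follows that $W_k(a_kt)=\operatorname{sign}p_k$. Multiplying (4.3) by this sign, we obtain

$$0\ge-b_k|u_k|+|p_k|+b_k|u_k|>0,$$

a contradiction.

Consequently $\tau\le0$. Equation (4.5) gives $\|\nu v\|\ge\ell-46/m>0$. So $\|v\|=1$, and all the $\chi_k$ vanish near $v$. Equation (4.4) reads $\tau t=p'$, whence $\tau<0$ and $\mu>0$. We conclude that

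$$v=\frac{p'+q}{\|p'+q\|},\qquad t=\frac{p'}\tau,\qquad u_k=\frac{p_k}{a_k-\tau},\qquad
\frac{\|p'\|^2}{\tau^2}+\sum_k\frac{p_k^2}{(a_k-\tau)^2}=9.$$

The left-hand side of the last equation is strictly increasing for $\tau<0$. It determines $\tau$, and hence $(u,t,v)$. □

*Proof of Theorem 4.1.* Put $m:=\lfloor(n-1)/3\rfloor$, so that $n\le6m$. Put $\kappa:=320\,\theta\le1$ and $\eta:=\kappa^2/(2m^2)$. Assume first that $n=3m+1$. Using the linear isomorphism $J(u,t,v):=(u,v-t,\eta v)$, define

$$C:=J(Z)\times[-15,15],\qquad G(Jz,s):=s-\kappa f(z).$$

At a feasible point with $G=0$ we have $|s|\le14$. Both directions of the last coordinate axis then lie in the radial cone of $C$, so (RCQ) holds. It holds trivially where $G<0$. The system is regular, and $D\le\operatorname{diam}C\le32$.

We next estimate $\delta$. For a unit vector $t$ we have $f(0,\pm t,0)=0$. Thus $(0,\pm t,0,0)\in S$ and $0\in\operatorname{co}S$. Suppose that $y=(J(u,t,v),s)\in S$ and $\|y\|<\kappa/10$. Then $\|u\|^2+\|t-v\|^2<1/100$, so

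$$f\le-\tfrac18(0.99)^2+0.01<-\tfrac1{10}.$$

This gives $s<-\kappa/10$, which is impossible. Hence $\delta\ge\kappa/10$ and $\delta/D\ge\theta$.

Call $\xi\in\mathbb R^n$ *good* if every $y\in S$ with $\xi\in M(y)$ maximizes $\langle\xi,\cdot\rangle$ over $S$. If $\xi$ is interior to the set of good vectors, then $T\xi\notin E$ for all large $T$. Indeed, for large $T$ the vector $\xi-y/T$ is good for every $y\in S$. So $T\xi-y\in M(y)$ implies $\langle T\xi-y,a-y\rangle\le0$ for all $a\in S$, and $y$ is a best approximation. It remains to approximate each $e\in B(0,1)$ by such an interior point.

Write $\xi=(\xi_1,\xi_2,\xi_3,\xi_0)\in(\mathbb R^m)^3\times\mathbb R$, and suppose that $\xi\in M(y)$, where $y=(Jz,s)$. Then $\xi-\lambda\nabla G(y)\in\mathcal N_C(y)$ for some $\lambda\ge0$ with $\lambda G(y)=0$. If $\lambda=0$, then $y$ maximizes $\langle\xi,\cdot\rangle$ even over $C$. If $\lambda>0$, then $s=\kappa f(z)$ and $\lambda=\xi_0$. In that case $\nabla F(z)\in\mathcal N_Z(z)$ for the parameters

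$$(p,p',q)=\frac{(\xi_1,\xi_2,\eta\xi_3)}{\kappa\xi_0}. \tag{4.6}$$

In particular, every $\xi$ with $\xi_0<0$ is good. If $\xi_0>0$, then

$$\langle\xi,(Jz',s')\rangle\le\kappa\xi_0F(z')\quad\text{for each }(Jz',s')\in S,$$

with equality when $s'=\kappa f(z')$. So $\xi$ is also good whenever the parameters (4.6) satisfy the hypotheses of Proposition 4.1.

Now let $e=(e_1,e_2,e_3,e_0)\in B(0,1)$. If $e_0<0$, take $\xi=e$. Otherwise put $\xi_0:=\max\{e_0,\kappa/m\}$ and $\xi_3:=e_3$. Then $\|q\|\le1/(2m)$ in (4.6).

Choose $p$ with nonzero coordinates within $1/m$ of $e_1/(\kappa\xi_0)$. Move $e_2/(\kappa\xi_0)$ by $9\ell$ to a point of norm at least $9\ell$, and then by at most $7\ell$ to a center $p'$ with label $(\operatorname{sign}p_k)_k$. Thus $\|p'\|\ge2\ell$. Set $\xi_1:=\kappa\xi_0p$ and $\xi_2:=\kappa\xi_0p'$.

The hypotheses of Proposition 4.1 hold for all vectors near $\xi$, so $\xi$ is interior to the set of good vectors. Moreover,

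$$\|\xi-e\|\le\frac{2\kappa}m+16\kappa\ell=\frac{16002\,\kappa}{m}\le\frac{10^8\,\theta}{n}.$$

This proves the bound on $\alpha(E)$.

If $n=3m+1+j$ with $j=1$ or $2$, replace $C$ by $C\times\{0\}$ and let $G$ be independent of the new coordinates. Regularity, $\delta$ and $D$ are unchanged. The set of good vectors is replaced by its product with $\mathbb R^j$, so the same estimate holds. □

**Remark 4.1.** Let $\alpha_n(\theta)$ be the infimum of $\alpha(E)$ over regular systems in $\mathbb R^n$ with $S$ compact, nonconvex and $\delta/D\ge\theta$. Theorems 3.1 and 4.1 give

$$\frac{\theta}{2(n+1)}\le\alpha_n(\theta)\le\frac{10^8\,\theta}{n}\qquad(n\ge4,\ 0<\theta\le1/320).$$

We have not tried to optimize the constants.

## 5. An example in infinite-dimensional Hilbert spaces

When the eigenvalues $a_k$ are replaced by a continuous spectrum, no encoding is needed. Let $\mathcal L:=L^2((0,1);\mathbb R^3)$, let $(Au)(a):=a\,u(a)$, and let $V\subseteq\mathcal L$ be the three-dimensional space of constant functions. The mechanism below is the divergence of $\int|u(a)|^2(a-\tau)^{-2}\,da$, which is familiar from the theory of rank one perturbations [18].

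**Theorem 5.1.** Let $\Omega$ be a closed subset of a separable Hilbert space $H$. Put $X:=H\oplus\mathbb R\oplus\mathcal L$ and $K:=(-\infty,0]$. There is a $C^\infty$ function $G:X\to\mathbb R$ such that the following assertions hold both for $C=X$ and for $C=B(0,1/2)$:

(a) The system (1.1) is regular, $S$ is nonconvex, and $S\cap H=\Omega\cap C$.

(b) $\overline E$ meets every translate of $V$ in a set of three-dimensional Lebesgue measure zero. In particular, $E$ is nowhere dense.

Moreover, when $C=X$, no boundary point of $S$ is normal.

*Proof.* Write $H\setminus\Omega$ as a countable union of open balls. Sum smooth radial bumps, positive exactly on these balls, with sufficiently small positive weights. This gives a $C^\infty$ function $g:H\to[0,1/4]$ with $g^{-1}(0)=\Omega$, $\|g'\|\le1/4$ and $\|g''\|\le1$. Define

$$G(w,s,u):=g(w)-s-\tfrac12\langle Au,u\rangle.$$

Then $\nabla G=(\nabla g(w),-1,-Au)$ and $G''\ge-I$.

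(a) Since $\nabla G\neq0$, (RCQ) could fail only if $C$ is the ball, $G(y)=0$, $\|y\|=1/2$ and $-\nabla G(y)=\mu y$ for some $\mu\ge0$. With $y=(w,s,u)$, these conditions give $s\le1/4$ and $\mu s=1$. Hence $s>0$, $\mu\ge4$, $u=0$ and $\|w\|\le1/16$. This contradicts $\|y\|=1/2$.

For small $u\ne0$ and $s=g(0)-\frac12\langle Au,u\rangle$, the points $(0,s,\pm u)$ lie in $S$ and their midpoint does not. The formula for $S\cap H$ follows from $G(w,0,0)=g(w)$.

(b) Let $N\ge1$ be an integer, and let $x=(x_1,x_2,x_3)\in E$ satisfy $\|x\|\le N$. Take $y=(w,s,u)$ as in (2.1). Then

$$x-y=\lambda\nabla G(y)+\mu y,$$

where $\lambda,\mu\ge0$, $\lambda G(y)=0$, and $\mu=0$ unless $C$ is the ball and $\|y\|=1/2$. So $y$ is a critical point of

$$z\mapsto\tfrac12\|z-x\|^2+\lambda G(z)+\tfrac\mu2\big(\|z\|^2-\tfrac14\big).$$

On $S$ this function is at most $\frac12\|z-x\|^2$, with equality at $y$. If $\lambda\le1+\mu$, it is convex, and $y$ would be a best approximation. Therefore $\lambda>1+\mu$ and $G(y)=0$. With $\tau:=(1+\mu)/\lambda\in(0,1)$, we have

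$$x_2=(1+\mu)s-\lambda,\qquad x_3=(\tau I-A)(\lambda u). \tag{5.1}$$

We claim that $\|\lambda u\|\le4N^2$. If $C$ is the ball, (5.1) gives $\lambda\le\lambda/2+N$, so $\|\lambda u\|\le N$. If $C=X$, then $\mu=0$ and

$$\lambda+\tfrac12\langle Au,u\rangle=g(w)-x_2\le2N.$$

Hence $\lambda\le2N$ and $\lambda\langle Au,u\rangle\le2N^2$. Since

$$\|u\|^2=\langle x_3,u\rangle+\lambda\langle Au,u\rangle\le N\|u\|+2N^2,$$

we get $\|u\|\le2N$. The claim follows.

Thus $x_3$ belongs to

$$\Sigma_N:=\{(\tau I-A)h:\ 0\le\tau\le1,\ \|h\|\le4N^2\}.$$

This set is closed, by compactness of $[0,1]$ and weak compactness of balls. Since convergent sequences are bounded,

$$\overline E\subseteq H\times\mathbb R\times\bigcup_N\Sigma_N.$$

It therefore suffices to show that $\{c\in V:u_0+c\in\Sigma_N\}$ is a null set for each $u_0\in\mathcal L$ and each $N$.

Divide $[0,1]$ into $j$ intervals of length $1/j$. If $u_0+c=(\tau I-A)h\in\Sigma_N$ with $\tau$ in one such interval $\Delta$, then

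$$\|u_0+c\|_{L^2(\Delta)}\le4N^2/j.$$

Two constants associated with the same interval thus differ by at most $8N^2j^{-1/2}$. The set in question is covered by $j$ sets of at most this diameter, so its measure is $O(j^{-1/2})$. Letting $j\to\infty$ proves (b).

Finally, let $C=X$. For any $(w,s,u)\in X$ and any nonzero $h\in\mathcal L$, both points $(w,s,u\pm Th)$ lie in $S$ when $T$ is large. Hence $\operatorname{co}S=X$. At a boundary point $y$, the cone $\mathcal T_S(y)$ is a half-space, so $S\not\subseteq y+\mathcal T_S(y)$. Thus $y$ is not normal. □

**Remark 5.1.** If $\Omega=H$, one may take $g=0$. Then $G$ is a concave quadratic function and separability is unnecessary, so such an example exists in every infinite-dimensional Hilbert space. For $C=X$, Theorem 3.3 of [7] shows that each boundary point violates (1.2) for some datum. Nevertheless, by (b), the data for which (1.2) holds at all feasible points contain an open dense set, which is also prevalent in the sense of [19].

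## References

1. Deutsch, F., Li, W., and Ward, J. D., *A Dual Approach to Constrained Interpolation From a Convex Subset of Hilbert Space*, Journal of Approximation Theory, Vol. 90, pp. 385–414, 1997.

2. Deutsch, F., Li, W., and Ward, J. D., *Best Approximation From the Intersection of a Closed Convex Set and a Polyhedron in Hilbert Space, Weak Slater Conditions, and the Strong Conical Hull Intersection Property*, SIAM Journal on Optimization, Vol. 10, pp. 252–268, 1999.

3. Li, C., and Jin, X.-Q., *Nonlinearly Constrained Best Approximation in Hilbert Spaces: The Strong CHIP and the Basic Constraint Qualification*, SIAM Journal on Optimization, Vol. 13, pp. 228–239, 2002.

4. Li, C., and Ng, K. F., *On Best Approximation by Nonconvex Sets and Perturbation of Nonconvex Inequality Systems in Hilbert Spaces*, SIAM Journal on Optimization, Vol. 13, pp. 726–744, 2002.

5. Jeyakumar, V., and Mohebi, H., *Characterizing Best Approximation From a Convex Set Without Convex Representation*, Journal of Approximation Theory, Vol. 239, pp. 113–127, 2019.

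6. Mohebi, H., *Constrained Best Approximation With Nonsmooth Nonconvex Constraints*, arXiv:1903.07723, 2019.

7. He, Y. R., and Ng, K. F., *Best Approximation and Perturbation Property in Hilbert Spaces*, Journal of Optimization Theory and Applications, Vol. 126, 2005.

8. Chern, S. S., and Lashof, R. K., *On the Total Curvature of Immersed Manifolds*, American Journal of Mathematics, Vol. 79, pp. 306–318, 1957.

9. Kuiper, N. H., *Minimal Total Absolute Curvature for Immersions*, Inventiones Mathematicae, Vol. 10, pp. 209–238, 1970.

10. Balitskiy, A., Coskunuzer, B., and Mémoli, F., *Geometric Bounds for Persistence*, arXiv:2403.13980, 2024.

11. Klee, V., *Convexity of Chebyshev Sets*, Mathematische Annalen, Vol. 142, pp. 292–304, 1961.

12. Tsar'kov, I. G., *Continuous ε-Selection*, Sbornik: Mathematics, Vol. 207, pp. 267–285, 2016.

13. Robinson, S. M., *Stability Theory for Systems of Inequalities. II. Differentiable Nonlinear Systems*, SIAM Journal on Numerical Analysis, Vol. 13, pp. 497–513, 1976.

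14. Bonnans, J. F., and Shapiro, A., *Perturbation Analysis of Optimization Problems*, Springer-Verlag, New York, 2000.

15. Michael, E., *Paraconvex Sets*, Mathematica Scandinavica, Vol. 7, pp. 372–376, 1959.

16. Aubin, J.-P., and Ekeland, I., *Applied Nonlinear Analysis*, John Wiley & Sons, New York, 1984.

17. Hatcher, A., *Algebraic Topology*, Cambridge University Press, Cambridge, 2002.

18. Simon, B., and Wolff, T., *Singular Continuous Spectrum Under Rank One Perturbations and Localization for Random Hamiltonians*, Communications on Pure and Applied Mathematics, Vol. 39, pp. 75–90, 1986.

19. Hunt, B. R., Sauer, T., and Yorke, J. A., *Prevalence: A Translation-Invariant "Almost Every" on Infinite-Dimensional Spaces*, Bulletin of the American Mathematical Society, Vol. 27, pp. 217–238, 1992.
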